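# Bayesian Scheduling on Parallel Machines: A Constant Guarantee for Exponential Jobs with Independent Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-preemptive scheduling of $m$ classes of jobs on $c$ identical machines, with the aim of minimizing the expected total weighted completion time. Processing times are exponential, and the rate of each class is unknown and has to be learned while scheduling. Jobs of one class are therefore correlated, and their variances may be infinite, so the usual guarantees for parallel machines do not apply.

We give a simple policy that is within an absolute constant factor of the optimal Bayesian policy whenever the rates have independent log-concave priors. This covers all gamma priors with finite expected processing time. The factor does not depend on the priors, the weights, or the numbers of jobs, classes and machines. For exchangeable rates, a version of the policy needs no knowledge of the prior, which may then be arbitrary. Its guarantee is constant on any fixed number of machines, and $O(1/\epsilon)$ on any number of machines if it may use an $\epsilon$ fraction more of them. Finally, for independent log-concave priors and $c\ge2$, we show that not knowing the rates costs a factor $\Theta(\log(2+m/c))$ in the worst case, against $\Omega(m)$ on one machine.

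## 1 Introduction

In this paper, we study parallel machine scheduling when the scheduler must learn the distributions of the processing times from the jobs it runs. Marbán, Rutten, and Vredeveld [15] asked how well simple policies perform under such parameter uncertainty. They considered one machine, exponential jobs and gamma priors. For two job classes, they proved a tight guarantee of 2 for the Shortest Expected Processing Time policy (SEPT) and for its learning variant ℓ-SEPT. For $m$ classes, they state that the guarantee of SEPT is $m$ and that of ℓ-SEPT is at least $1+\sqrt{m-1}$.

On one machine, an optimal index policy is available [9]. The need for simple policies with guarantees is greater on parallel machines, where no comparable solution is known. There, a scheduler has to act before the observations it has asked for arrive, and one unexpectedly slow class can occupy every machine. We show that a constant guarantee is nevertheless possible in the model of [15], for any number of classes and machines.

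**Problem definition.** There are $c$ identical machines and $m$ nonempty job classes $J_1,\dots,J_m$. Job $j$ has weight $w_j>0$, and $W_i=\sum_{j\in J_i}w_j$. Every job is present at time 0 and must run without interruption on one machine.

Class $J_i$ has an unknown rate $\Theta_i>0$, drawn from a prior. Given the rates, the processing times $P_j$ are independent, and those in $J_i$ are exponential with mean $\Lambda_i=1/\Theta_i$. We always assume $\mathbf E[\Lambda_i]<\infty$, since otherwise every policy has infinite cost. A prior is *log-concave* if $\Theta_i$ has a log-concave density on $(0,\infty)$. Examples are the gamma priors with parameters $\omega_i>0$ and $\alpha_i>1$ used in [15], and uniform or truncated normal priors on an interval bounded away from 0.

Policies are non-anticipatory [17]. They may leave machines idle, randomize, and use all past observations, including the elapsed times of running jobs. We write $\mathbf E[\Pi]=\mathbf E[\sum_jw_jC_j]$ for the cost of policy $\Pi$, and OPT for the infimum of this cost over all policies. A policy has *performance guarantee* $\rho$ if $\mathbf E[\Pi]\le\rho\,\mathrm{OPT}$ on all instances under consideration. By FULL we denote the optimal expected cost of a scheduler who is told the rates at time 0. Clearly $\mathrm{FULL}\le\mathrm{OPT}$.

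**Related work.** Optimal Bayesian policies for one machine are studied by Burnetas and Katehakis [4] and by Hamada and Glazebrook [9]. Hamada and Tamaki [10] consider two machines. Merlis et al. [16] dispense with the prior and bound the additive loss, on one machine, against a scheduler who knows the rates. We are not aware of an earlier constant guarantee for the Bayesian model on parallel machines.

For independent jobs with known distributions, Möhring, Schulz, and Uetz [18] gave guarantees on parallel machines that are linear in a bound $\Delta$ on the squared coefficients of variation. Later improvements [2,13] also depend on $\Delta$, and for SEPT some such dependence is necessary [5,12]. For unit weights, Im, Moseley, and Pruhs [12] obtain $O(\log^2n+c\log n)$ for $n$ jobs with arbitrary distributions, and stronger results are known for Bernoulli jobs [1,7,11]. All of these results need independent processing times, which we do not have. Moreover, a gamma prior with $\alpha_i\le2$ gives $\Delta=\infty$.

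We use several known tools. These are the lower bound of [18], truncated expectations as in Dean, Goemans, and Vondrák [6], and knapsack problems on doubling horizons as in Hall et al. [8]. Sequencing by a single sample is studied by te Rietmole and Uetz [20], whose samples are free of charge. Our blocking time is related to the free time of Gupta, Moseley, and Zhou [7].

**Our results.** In Section 2, we introduce the policy BALANCE. It uses one job of each class as a probe, and it chooses between probing, using what it has learned, and waiting by comparing three weights. In Section 3, we bound its cost, for every prior, in terms of FULL and a quantity that involves only the probes. From this we derive our main result: for independent log-concave priors, BALANCE has performance guarantee 850. We have not optimized this constant.

In Section 4, we assume only that the rates are exchangeable, and we give the policy no information about the prior. On $c+2e$ machines, it is within a factor $4+9c/(e+1)$ of the optimal policy that has $c$ machines and knows the prior. In Section 5, we show that for independent log-concave priors and $c\ge2$ the worst-case ratio OPT/FULL is $\Theta(\log(2+m/c))$.

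## 2 Preliminaries and Scheduling Policies

This section collects the properties of the priors that we need, defines the policy, and gives lower bounds on the optimum.

### 2.1 Bayesian Methodology

Before any observation, the processing time $X_i$ of a job in $J_i$ has survival function

$$\bar F_i(t)=\Pr[X_i>t]=\mathbf E[e^{-t\Theta_i}].$$

Let $s_i$ be its median, and define the *truncated mean*

$$p_i(t)=\mathbf E[\min\{X_i,t\}]=\int_0^t\bar F_i(u)\,du .$$

For a gamma prior, $\bar F_i(t)=(1+t/\omega_i)^{-\alpha_i}$, so that

$$s_i=\omega_i(2^{1/\alpha_i}-1),\qquad p_i(t)=\frac{\omega_i}{\alpha_i-1}\Big(1-(1+t/\omega_i)^{1-\alpha_i}\Big).\tag{1}$$

For every prior, the inequality $e^{-x}\le1/(2x)$ gives $\frac12=\bar F_i(s_i)\le \mathbf E[\Lambda_i]/(2s_i)$. Hence

$$s_i\le\mathbf E[\Lambda_i].\tag{2}$$

The mean can exceed the median by an arbitrary factor, as $\alpha_i\downarrow1$ shows. Under a log-concave prior, however, the truncated mean grows only logarithmically.

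**Lemma 1.** *If the prior of $J_i$ is log-concave, then $1/\bar F_i$ is convex, and*

*(a) $p_i(t)\le p_i(T)\log_2(2t/T)$ for all $t\ge T\ge s_i$;*

*(b) $p_i(t)\le2s_i\ln(1+t/s_i)$ for all $t\ge0$.*

*Proof.* We drop the index $i$. Let $f$ be the prior density and fix $t>0$. The density proportional to $e^{-t\theta}f(\theta)$ is log-concave, and its first two moments are $-\bar F'(t)/\bar F(t)$ and $\bar F''(t)/\bar F(t)$. A nonnegative random variable $Y$ with a log-concave density has increasing failure rate, and hence satisfies $\mathbf E[Y^2]\le2\mathbf E[Y]^2$ [3]. Therefore

$$(1/\bar F)''=\big(2(\bar F')^2-\bar F\bar F''\big)/\bar F^3\ge0 .$$

Since $1/\bar F(0)=1$ and $1/\bar F(s)=2$, convexity yields

$$\bar F(u)\ge\frac{s}{s+u}\quad(u\le s),\qquad \bar F(u)\le\frac{s}{s+u}\quad(u\ge s).$$

For $t\ge T\ge s$, it follows that $p(T)\ge s\ln2$ and $p(t)-p(T)\le s\ln(t/T)$. This proves (a). Part (b) follows by integrating $\bar F(u)\le2s/(s+u)$, which holds for all $u\ge0$. ∎

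Convexity of $1/\bar F_i$ is the regularity condition of auction theory [19].

### 2.2 Bayesian Scheduling Policies

The known single machine policies do not have a constant guarantee on two machines. The following example, in the spirit of [5,12], shows that this holds even for the policy that is optimal on one machine.

*Example 1.* Take $c=2$, unit weights, gamma priors, and $m=r+r^2$ classes of one job each. There are $r$ *peaked* jobs with $(\omega,\alpha)=(2,3)$, which have mean 1 and second moment 4. There are $r^2$ *flat* jobs with $\omega=2(\alpha-1)$, which have mean 2. For these we let $\alpha\downarrow1$.

SEPT, ℓ-SEPT and the single machine index rule all start the peaked jobs first. When the first flat job starts, at most one peaked job is unfinished. The longest peaked job has expected length at most $2\sqrt r$. Hence the cost is at least $r^2(r-2\sqrt r)/2$.

Now start the flat jobs first. The shorter of two flat jobs has expected length at most $\omega$. So the total length of all flat jobs except the longest tends to 0 in expectation. A job starts no later than the total length of the earlier jobs, not counting the longest flat job. The cost is therefore at most $3r^2+o(1)$, and the three policies lose a factor $\Omega(\sqrt m)$.

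**The policy BALANCE.** The policy is given a *probing order* of the classes, and we number the classes in this order. In each class, an arbitrary job is designated as the *probe*. From now on, $X_i$ is the processing time of the probe of $J_i$.

A job that has not been started is

- *unexplored* if the probe of its class has not been started,
- *pending* if that probe is running, and
- *ready* if that probe has been completed.

Let $A$, $B$ and $R$ be the current total weights of the unexplored, pending and ready jobs. The *key* of job $j\in J_i$ is $K_j=X_i/w_j$, which is known once $j$ is ready. At time 0 and at each completion time, BALANCE repeats the following step as long as there is a free machine and an unstarted job.

1. If $A\ge\max\{B,R\}$, start the next probe.
2. Otherwise, if $R\ge B$, start a ready job with smallest key.
3. Otherwise, start nothing until the next completion time.

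Thus the policy always acts for the heaviest of the three groups. In the third case $B>0$, so a probe is running and there is a next completion time.

**The knapsack order.** For $c=1$, we probe in non-decreasing order of $\mathbf E[\Lambda_i]/W_i$.

For $c\ge2$, consider each horizon $T=2^k$ with $k\in\mathbb Z$. Call class $i$ *eligible* if $s_i\le T$, and sort the eligible classes by non-increasing $W_i/p_i(T)$. Let $G_k$ be the shortest prefix with $\sum_{i\in G_k}p_i(T)\ge2cT$. If there is no such prefix, let $G_k$ consist of all eligible classes. Since $p_i(T)\le T$,

$$\sum_{i\in G_k}p_i(2^k)\le(2c+1)2^k\le\tfrac52\,c\,2^k.\tag{3}$$

The *level* $k(i)$ of class $i$ is the smallest $k$ with $i\in G_k$. It exists, because $G_k$ is empty for small $k$ and contains all classes for large $k$. We probe in non-decreasing order of level.

Only $O(m\log(2m))$ horizons have to be examined. Indeed, Lemma 1(b) gives $p_i(T)\le2\sqrt{s_iT}$ for log-concave priors. So if no median lies in $(T/m^2,T]$, all eligible classes are selected. Consequently, a class can be selected for the first time at $T$ only if some median lies in $(T/(2m^2),T]$. For gamma priors, the order is thus obtained from (1) by polynomially many evaluations and comparisons.

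### 2.3 Bounds on Scheduling Policies

For $j\in J_i$, write $\mu_j=\Lambda_i$. Define

$$L_1=\sum_iW_i\,\mathbf E[\Lambda_i],\qquad L_2=L_1+\sum_{\{j,k\}}\mathbf E\big[\min\{w_k\mu_j,\,w_j\mu_k\}\big],$$

where the last sum runs over unordered pairs of distinct jobs. The next lemma is the bound of [18], applied conditionally on the rates. We include its short proof.

**Lemma 2.** *For every joint prior, $L_1\le\mathrm{FULL}$ and $L_2\le c\cdot\mathrm{FULL}$.*

*Proof.* The first bound follows from $C_j\ge P_j$. For the second, fix the rates and let $S_j$ be the start time of job $j$. For any job set $N$, summing over the machines and applying the Cauchy–Schwarz inequality gives

$$\sum_{j\in N}P_jS_j\ge\frac1{2c}\Big(\sum_{j\in N}P_j\Big)^2-\frac12\sum_{j\in N}P_j^2 .$$

Now $S_j$ is independent of $P_j$, and $\mathbf E[P_j^2]=2\mu_j^2$. Hence

$$\sum_{j\in N}\mu_j\mathbf E[C_j]\ge\frac1{2c}\Big(\Big(\sum_{j\in N}\mu_j\Big)^2+\sum_{j\in N}\mu_j^2\Big).$$

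Number the jobs by non-increasing $w_j/\mu_j$. Multiply the inequality for $N=\{1,\dots,k\}$ by $w_k/\mu_k-w_{k+1}/\mu_{k+1}$, where the ratio after the last job is 0. Summing over $k$ yields $\sum_kw_k\mathbf E[C_k]\ge\frac1c\sum_kw_k\sum_{j\le k}\mu_j$. The claim follows by averaging over the rates. ∎

The second bound expresses that a policy knows nothing about a class before it starts one of its jobs. We say that it *opens* the class at that moment.

When analyzing an arbitrary policy, we use the following representation. Each class has a sequence $\xi_i=(\xi_{i1},\xi_{i2},\dots)$ of exponential variables with rate $\Theta_i$, all independent given the rates. The $r$th job started in $J_i$ receives processing time $\xi_{ir}$. This does not change the law of the schedule. If $Y_i$ is the time at which $\Pi$ opens $J_i$, then

$$\mathbf E[\Pi]\ge\sum_iW_i\big(\mathbf E[Y_i]+\mathbf E[\Lambda_i]\big).\tag{4}$$

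**Lemma 3.** *If the priors are independent, then every policy satisfies, for all $T>0$,*

$$\sum_i\Pr[Y_i\le T]\,p_i(T)\le2cT .$$

*Proof.* On each machine, all jobs started by time $T$, except the last one, are complete by time $T$. Hence $\sum_i\mathbf 1\{Y_i\le T\}\min\{\xi_{i1},T\}\le2cT$. The time $Y_i$ is determined by the sequences of the other classes and the random choices of the policy. So it is independent of $\xi_{i1}$, and the claim follows by taking expectations. ∎

## 3 Upper Bound on the Performance Guarantee

We first isolate the effect of the probes. For a set $S$ of classes and an integer $h\ge1$, define the *blocking time*

$$D_h(S)=\max\Big\{t\ge0:\ \sum_{i\in S}\min\{X_i,t\}\ge ht\Big\}.$$

By concavity, the inequality in this definition holds exactly for $t\in[0,D_h(S)]$. The blocking time is non-decreasing in $S$. For a given probing order, let

$$\Phi_h=\sum_{i=1}^mW_i\,\mathbf E\big[D_h(\{1,\dots,i\})\big].$$

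**Theorem 1.** *Let $g,h\ge1$ be integers. For every joint prior and every probing order, BALANCE on $g+h-1$ machines satisfies*

$$\mathbf E[\mathrm{BALANCE}]\le4L_1+\frac6gL_2+3\Phi_h .$$

*Proof.* Let $U(t)=A(t)+B(t)+R(t)$ be the weight of the unstarted jobs at time $t$. This function is non-increasing, and

$$\sum_jw_jC_j=\sum_jw_jP_j+\int_0^\infty U(t)\,dt .$$

The first term has expectation $L_1$. At any time, a machine is idle, or at least $g$ non-probe jobs are running, or at least $h$ probes are running. We bound the integral over each of these three sets of times.

*A machine is idle.* If $U(t)>0$, the most recent decision was made by rule 3, so $U(t)\le3B(t)$. Jobs of $J_i$ are pending only while its probe runs. Hence $\int B(t)\,dt\le\sum_iW_iX_i$, and the expected contribution is at most $3L_1$.

*At least $g$ non-probe jobs are running.* Consider the moment just before a non-probe job $j$ starts. Then $R$ is the largest of the three weights, and no ready job has a key smaller than $K_j$. As $U$ is non-increasing, we have

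$$U(t)\le3\sum_kw_k\mathbf 1\{K_j\le K_k\}$$

throughout the processing of $j$, where $k$ runs over all jobs. The contribution of these times is therefore at most

$$\frac3g\sum_{j\text{ non-probe}}\ \sum_kP_j\,w_k\,\mathbf 1\{K_j\le K_k\}.\tag{5}$$

Condition on the rates. The keys depend only on the probes, so $P_j$ is independent of them. If $j$ and $k$ belong to different classes, their keys are independent exponentials with rates $w_j/\mu_j$ and $w_k/\mu_k$. The term for $(j,k)$ then has conditional expectation

$$\mu_jw_k\,\frac{w_j/\mu_j}{w_j/\mu_j+w_k/\mu_k}\le\min\{w_k\mu_j,\,w_j\mu_k\}.$$

If they belong to the same class, then $\mu_j=\mu_k$, and $K_j\le K_k$ means $w_k\le w_j$. So the same bound holds, also for $j=k$. Each unordered pair occurs at most twice in (5), which thus has expectation at most $6L_2/g$.

*At least $h$ probes are running.* Let $E_i$ be the set of such times at which exactly $i$ probes have been started, and let $|E_i|$ be its measure. Just before probe $i$ starts, $A=W_i+\dots+W_m$ is the largest of the three weights. Hence $U(t)\le3(W_i+\dots+W_m)$ on $E_i$, and the contribution is at most

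$$3\sum_i|E_i|\sum_{l\ge i}W_l=3\sum_iW_i\,d_i,\qquad\text{where }d_i=|E_1\cup\dots\cup E_i| .$$

Throughout $E_1\cup\dots\cup E_i$, at least $h$ of the probes $1,\dots,i$ are running. Probe $l$ runs for at most $\min\{X_l,d_i\}$ time units within this set. Thus $hd_i\le\sum_{l\le i}\min\{X_l,d_i\}$, that is, $d_i\le D_h(\{1,\dots,i\})$. The expected contribution is at most $3\Phi_h$.

Adding the four terms proves the theorem. ∎

The policy does not depend on $g$ and $h$, so we are free to choose them in the analysis. It remains to bound $\Phi_h$. We first compare the levels with the optimum, and then the blocking times with the levels.

**Lemma 4.** *For independent priors and $c\ge2$, we have $\sum_iW_i2^{k(i)}\le2\,\mathrm{OPT}$.*

*Proof.* Fix a policy $\Pi$ and put $Z_i=\max\{Y_i,s_i\}$. Let $T=2^k$. The numbers $\Pr[Z_i\le T]$ vanish for ineligible classes. By Lemma 3, they form a fractional solution of the knapsack problem with sizes $p_i(T)$, values $W_i$ and capacity $2cT$. The greedy set $G_k$ has at least the value of any fractional solution on the eligible classes. A class with $k(i)>k$ is not in $G_k$, so

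$$\sum_iW_i\mathbf 1\{k(i)>k\}\le\sum_iW_i\Pr[Z_i>2^k].$$

Multiply by $2^k$ and sum over $k\in\mathbb Z$. Since $\sum_{k<k(i)}2^k=2^{k(i)}$ and $\sum_{k:\,2^k<z}2^k\le2z$, we obtain

$$\sum_iW_i2^{k(i)}\le2\sum_iW_i\mathbf E[Z_i]\le2\sum_iW_i\big(\mathbf E[Y_i]+s_i\big).$$

By (2) and (4), this is at most $2\,\mathbf E[\Pi]$. ∎

For $c\ge2$, we choose

$$g=\lceil c/5\rceil,\qquad h=c+1-g.\tag{6}$$

Then $h(h-1)\ge c^2/2$. For $c\le5$, this holds because $h=c$. For $c\ge6$, it follows from $h\ge4c/5$ and $h-1\ge4(c-1)/5$.

**Lemma 5.** *Let the priors be independent and log-concave, let $c\ge2$, and let $h$ be as in (6). For every set $S$ of classes and every $t>0$,*

$$\Pr[D_h(S)\ge t]\le2\Big(\frac{\sum_{i\in S}p_i(t)}{ct}\Big)^2.\tag{7}$$

*If all classes in $S$ have level at most $k$, then $\mathbf E[D_h(S)]\le136\cdot2^k$.*

*Proof.* Put $V_i=\min\{X_i/t,1\}$ and $V=\sum_{i\in S}V_i$. If $D_h(S)\ge t$, then $V\ge h$, and so

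$$\sum_{i\ne l}V_iV_l\ge V^2-V\ge h(h-1)\ge c^2/2,$$

where the sum runs over ordered pairs in $S$. By independence, the left side has expectation at most $\mathbf E[V]^2$. Markov's inequality gives (7).

For the second claim, let $T=2^k$. The set $S$ is contained in $\bigcup_{d\ge0}G_{k-d}$, and the classes in $G_{k-d}$ have medians at most $2^{-d}T$. By Lemma 1(a) and (3), for $t\ge T$,

$$\sum_{i\in S}p_i(t)\le\sum_{d\ge0}\tfrac52\,c\,2^{-d}T\,\big(\log_2(2t/T)+d\big)=5cT\log_2(4t/T).$$

We substitute this into (7) and use the identity

$$\int_{x_0}^\infty\frac{(a+b\ln(x/x_0))^2}{x^2}\,dx=\frac{a^2+2ab+2b^2}{x_0}\tag{8}$$

with $x_0=64$, $a=8$ and $b=1/\ln2$. This gives

$$\frac{\mathbf E[D_h(S)]}{T}\le64+50\int_{64}^\infty\frac{(\log_2 4x)^2}{x^2}\,dx\le64+50\cdot\frac{92}{64}<136 .\qquad∎$$

The square in (7) is where the second machine helps. A single probe exceeds $t$ with probability up to about $s_i/t$, which is not integrable. Holding up the schedule takes at least two long probes, and these come from independent classes.

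**Theorem 2.** *For independent log-concave priors, BALANCE with the knapsack order satisfies*

$$\mathbf E[\mathrm{BALANCE}]\le850\,\mathrm{OPT},$$

*for all weights and all numbers of jobs, classes and machines.*

*Proof.* Let $c\ge2$. The classes $1,\dots,i$ have level at most $k(i)$. Hence Lemmas 4 and 5 give

$$\Phi_h\le136\sum_iW_i2^{k(i)}\le272\,\mathrm{OPT}.\tag{9}$$

By Theorem 1, Lemma 2 and $g\ge c/5$, the cost is at most $(4+30+816)\,\mathrm{OPT}$.

For $c=1$, take $g=h=1$. Then $D_1(S)=\sum_{i\in S}X_i$, and our order gives

$$\Phi_1=L_1+\sum_{i<l}\min\big\{W_l\mathbf E[\Lambda_i],\,W_i\mathbf E[\Lambda_l]\big\}.$$

If a policy opens $J_i$ before $J_l$, then all jobs of $J_l$ wait for $\xi_{i1}$. This event is independent of $\xi_{i1}$. So each pair of classes contributes at least the above minimum to the expected weighted waiting time, and $\Phi_1\le\mathrm{OPT}$. Theorem 1 now gives the guarantee 13. ∎

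## 4 Performance Guarantees for an Unknown Prior

BALANCE uses the prior only to determine the probing order. If the classes are indistinguishable a priori, this use can be avoided as well. The rates are *exchangeable* if their joint law is invariant under permutations of the classes. This covers independent draws from a common prior, as well as arbitrary fixed rates assigned to the classes in uniformly random order. Class sizes and weights remain arbitrary.

**Theorem 3.** *Let BALANCE probe in non-increasing order of $W_i$. Let OPT refer to policies that have $c$ machines and know the prior.*

*(a) If the rates are exchangeable, then for every integer $e\ge0$, BALANCE on $c+2e$ machines has expected cost at most*

$$\Big(4+\frac{9c}{e+1}\Big)\mathrm{OPT}.$$

*(b) If the rates are independent draws from a common log-concave prior, then BALANCE on $c$ machines has expected cost at most $850\,\mathrm{OPT}$.*

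*Proof.* For (a), apply Theorem 1 with $g=e+1$ and $h=c+e$. By Lemma 2, it suffices to show that $\Phi_h\le\frac c{e+1}\mathbf E[\Pi]$ for every policy $\Pi$ on $c$ machines. We may assume that $\Pi$ is deterministic. Let it open the classes in the order $\pi(1),\dots,\pi(m)$, with ties broken by index.

We first show that $(\xi_{\pi(1)},\dots,\xi_{\pi(m)})$ has the same law as $(\xi_1,\dots,\xi_m)$. This is an instance of predictable sampling [14]. Each $\pi(i)$ is a function of $\xi_{\pi(1)},\dots,\xi_{\pi(i-1)}$. Hence the $m$-tuples of sequences can be partitioned into sets $H_\sigma$, one for each permutation $\sigma$, such that $\pi=\sigma$ if and only if $(\xi_{\sigma(i)})_i\in H_\sigma$. For any measurable set $H$, exchangeability gives

$$\Pr[(\xi_{\pi(i)})_i\in H]=\sum_\sigma\Pr[(\xi_{\sigma(i)})_i\in H\cap H_\sigma]=\sum_\sigma\Pr[(\xi_i)_i\in H\cap H_\sigma]=\Pr[(\xi_i)_i\in H].$$

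Let $X_i'=\xi_{\pi(i),1}$, and let $D_i'$ be the blocking time computed from $X'_1,\dots,X'_i$. By the above, $D'_i$ has the law of $D_h(\{1,\dots,i\})$.

When $\Pi$ opens class $\pi(i)$, at most $c-1$ of the first jobs of the earlier classes are unfinished. The finished ones have total length at most $cY_{\pi(i)}$. Hence, for every $t\ge0$,

$$\sum_{l\le i}\min\{X'_l,t\}\le cY_{\pi(i)}+(c-1)t+X'_i .$$

At $t=D'_i$, the left side is at least $(c+e)t$. Therefore $(e+1)D'_i\le c\,(Y_{\pi(i)}+X'_i)$.

The numbers $D'_i$ are non-decreasing in $i$, and the weights $W_i$ are non-increasing. By the rearrangement inequality, in every realization,

$$\sum_iW_iD'_i\le\sum_iW_{\pi(i)}D'_i\le\frac c{e+1}\sum_iW_i(Y_i+\xi_{i1}).$$

Taking expectations and using (4) proves (a).

For (b), note that $\mathbf E[D_h(S)]$ is a non-decreasing function of $|S|$ alone. So the order by non-increasing weight minimizes $\Phi_h$ among all probing orders, and (9) remains valid for $c\ge2$. The case $c=1$ follows from (a). ∎

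Without extra machines, part (a) gives the guarantee $4+9c$, which is 13 on one machine. With $e=\lfloor\epsilon c/2\rfloor$, it gives $4+18/\epsilon$ using at most $(1+\epsilon)c$ machines. Neither statement requires log-concavity or independence.

## 5 Tight Bounds on the Cost of Parameter Uncertainty

So far we have compared with a policy that also has to learn. We now determine how much is lost by having to learn at all.

We need an upper bound on FULL. A scheduler who knows the rates can use list scheduling by non-increasing $w_j/\mu_j$. Each job then starts no later than the total length of its predecessors divided by $c$, so

$$\mathrm{FULL}\le L_1+(L_2-L_1)/c .$$

Consider $m$ classes of one unit-weight job each, with independent gamma priors that have common parameters $\omega$ and $\alpha>1$. Each rate stochastically dominates an exponential variable with mean $1/\omega$, so $\Pr[\Lambda_i>t]\le\omega/t$. It follows that $\mathbf E[\min\{\Lambda_i,\Lambda_l\}]\le2\omega$ for $i\ne l$, and

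$$\mathrm{FULL}\le\frac{m\omega}{\alpha-1}+\frac{m^2\omega}c.\tag{10}$$

On one machine, take $\omega=\alpha-1\downarrow0$. The jobs are independent with mean 1, so $\mathrm{OPT}=m(m+1)/2$, whereas FULL tends to $m$. The loss is thus at least linear in $m$. A second machine reduces it exponentially.

**Theorem 4.** *Let $c\ge2$. For independent log-concave priors,*

$$\mathrm{OPT}\le O(\log(2+m/c))\cdot\mathrm{FULL}.$$

*For all $m$ and $c\ge 2$, this is tight up to an absolute constant factor, even for gamma priors and unit weights.*

*Proof.* For the upper bound, run BALANCE in non-decreasing order of $s_i/W_i$, and choose $g$ and $h$ as in (6). Put $\ell=1+\ln(1+m/c)$.

Let $S$ be a nonempty set of classes and $\sigma=\sum_{i\in S}s_i$. By Lemma 1(b) and Jensen's inequality, $\sum_{i\in S}p_i(t)\le2\sigma\ln(1+mt/\sigma)$. Hence (7) gives, for $x\ge1$,

$$\Pr[D_h(S)\ge x\sigma/c]\le\frac{8\ln^2(1+xm/c)}{x^2}\le\frac{8(\ell+\ln x)^2}{x^2}.$$

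We integrate from $x_0=\ell$, using (8) with $a=\ell+\ln\ell\le2\ell$ and $b=1$. This yields $\mathbf E[D_h(S)]\le81\ell\sigma/c$. By the choice of the order,

$$\Phi_h\le\frac{81\ell}c\Big(\sum_iW_is_i+\sum_{i<l}\min\{W_ls_i,\,W_is_l\}\Big).$$

For two different classes $i$ and $l$,

$$\begin{aligned}\sum_{j\in J_i,\,k\in J_l}\mathbf E[\min\{w_k\Lambda_i,w_j\Lambda_l\}]&\ge\mathbf E[\min\{W_l\Lambda_i,W_i\Lambda_l\}]\\&\ge\mathbf E[\min\{W_lX_i,W_iX_l\}]\ \ge\ \tfrac14\min\{W_ls_i,W_is_l\}.\end{aligned}$$

The first step uses that the minimum is subadditive in each argument. The second is Jensen's inequality, given the rates. The third holds because both probes exceed their medians with probability $1/4$.

Together with (2), we obtain $\Phi_h\le324\ell L_2/c$. Theorem 1 and Lemma 2 now give $\mathrm{OPT}\le(34+972\ell)\,\mathrm{FULL}$.

For the lower bound, let $q=m/c$. We may assume $\ln q\ge8$, because $\mathrm{OPT}\ge\mathrm{FULL}$ settles the other cases. Take the instance of (10) with $\omega=1$ and $\alpha=1+1/\ln q$. Then

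$$\mathrm{FULL}\le m\ln q+mq\le2mq .$$

Let $T=q\ln q/8\ge q$. By (1),

$$p_i(T)\ge\big(1-q^{-1/\ln q}\big)\ln q\ge\tfrac12\ln q .$$

By Lemma 3, every policy starts at most $4cT/\ln q=m/2$ jobs by time $T$ in expectation. Hence

$$\mathrm{OPT}\ge\frac{mT}2\ge\frac{\ln q}{32}\,\mathrm{FULL}.\qquad∎$$

In particular, Theorem 2 cannot be proved by comparison with a scheduler who knows the rates. It requires a lower bound that charges the optimal policy for its own lack of information, as Lemma 3 does.

## 6 Concluding Remarks

We have shown that Bayesian scheduling of exponential jobs with independent log-concave priors admits a constant performance guarantee on identical machines. Up to this constant, one observation per class provides all the learning that is needed.

The analysis also has a consequence for traditional stochastic scheduling on $c\ge2$ machines. Suppose that the jobs are independent and have finite means, and that their survival functions are continuous with $\bar F_i(0)=1$ and $1/\bar F_i$ convex. Treat each job as a class and use list scheduling in the knapsack order. Job $i$ then starts by time $D_h(\{1,\dots,i\})$. Parts (a) and (b) of Lemma 1, and Lemmas 3 and 5, remain valid. Lemma 4 loses a factor $1/\ln2$, because (2) is replaced by $s_i\ln2\le\mathbf E[X_i]$. The resulting guarantee is $1+272/\ln2<394$, with no assumption on the variances.

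Several questions remain open. Our constants are probably far from the true performance of BALANCE. We do not know whether Theorem 3(a) holds with an absolute constant and no extra machines. Finally, it would be interesting to treat unrelated machines, where the scheduler must also learn which machines suit which classes.
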